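# FINITE ENERGY OF STABLY UNIQUE MINIMIZERS IN PARAMETRIC PROGRAMS WITH DEFINABLE OR DISJUNCTIVE GEOMETRIC CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a strict local minimizer of a $C^2$ program with constraint $F(x,p)\in\Lambda$, under the no nonzero abnormal multiplier constraint qualification. The closed set $\Lambda$ is either definable in an o-minimal structure or a finite union of closed convex sets. We prove a dichotomy for the minimizer over a fixed small ball. Either some one-parameter $C^2$ perturbation forces it to jump at parameters arbitrarily close to the reference value, or, for every $C^2$ perturbation, it is locally a continuous function of the parameter of Sobolev class $W^{1,2}$, calm and differentiable almost everywhere. The second alternative holds exactly when the minimizer stays unique under $C^2$-small changes of the data, and in particular under Kojima's strong stability. The Lipschitz estimate, which can fail without constraint nondegeneracy, then holds in mean square. The exponent $2$ cannot be raised, and for a general closed set $\Lambda$ the result fails for every exponent above $1$.

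**Key words.** geometric constraints, equilibrium constraints, strong stability, calmness, Sobolev regularity, o-minimal structure

**AMS subject classifications.** 49K40, 90C31, 90C33, 14P10, 46E35

## 1. Introduction

This paper concerns the parametric mathematical program with geometric constraints

$$(\mathrm{MPGC}_p)\qquad \min_x\ f(x,p)\quad\text{s.t.}\quad F(x,p)\in\Lambda ,$$

where $x\in\mathbb R^{n_1}$, $p\in\mathbb R^{n_2}$, the functions $f$ and $F$ are of class $C^2$, and $\Lambda\subseteq\mathbb R^l$ is closed. Convex sets $\Lambda$ give nonlinear and conic programs. Finite unions of convex sets give disjunctive programs, including mathematical programs with equilibrium constraints (MPECs). Rank constraints and conic complementarity constraints [5] give sets of neither kind.

One would like the solution to be a Lipschitz function of $p$. Robinson [18] showed that this fails even for strongly convex quadratic programs with a Slater point. A small variant of his example is

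$$\min\ \tfrac12x_1^2+x_2\quad\text{s.t.}\quad x_2\ge|p_1x_1-p_2|, \tag{1.1}$$

whose solution satisfies $x_1=p_2/p_1$ when $p_1\ne0$ and $|p_2|\le p_1^2$. Lipschitz theorems therefore need further assumptions, such as nondegeneracy or constant rank [2, 17].

Two substitutes are available without such assumptions. The first is calmness, a Lipschitz estimate in which one of the two parameters is fixed. Robinson [18] proved it for polyhedral cones under a second-order condition. Guo, Lin, and Ye [10] extended his theory to nonconvex $\Lambda$, and their calmness theorem assumes a polyhedral normal cone mapping. Calmness can fail for semidefinite programs [2, Example 4.54], and in (1.1) its modulus is unbounded near the origin.

The second substitute is Hölder continuity of order $1/2$, which holds under uniform second-order growth [2, 8, 15]. It does not even imply that a path of solutions has finite length. See [14] for a recent account of these properties. For MPECs, strong stability in the sense of Kojima [13] has been studied in [11, 12]; by definition it provides local uniqueness and continuity.

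We ask what continuous dependence on the data implies about the speed of a minimizer. Our answer, Theorem 4.2, assumes the no nonzero abnormal multiplier constraint qualification (NNAMCQ) and that $\Lambda$ is definable or a finite union of closed convex sets. If the minimizer over a small ball stays unique under all $C^2$-small changes of the data, then

$$\int\|x(p+h)-x(p)\|^2\,dp\le C\|h\|^2 \tag{1.2}$$

near the reference parameter, and the solution has bounded energy along smooth parameter curves. Otherwise some $C^2$ perturbation makes it jump. No nondegeneracy, constant rank, strict complementarity, or second-order condition is assumed. In the first case the solution is also calm at almost every parameter (Theorem 4.3).

The closest Sobolev estimates we know in the literature concern roots of smooth functions [9] and of polynomials with smooth coefficients [16]. For square roots they give the exponents below $2$, and $\sqrt t$ shows that $2$ is not attained. Uniform second-order growth along a given parametrization does not give the exponent $2$ either (Example 4.2). Our proof reaches it in two steps. First, uniqueness forces fast motion of the minimizer to be accompanied by an increase in the slope of the optimal value. Second, we bound the total increase. For nonconvex definable sets this is the main difficulty, because the slope may also fall.

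Several of our tools are borrowed. Deducing convexity from uniqueness of minimizers is an idea from the theory of Chebyshev sets [1]. Replacing smooth data by Taylor polynomials in order to use tame geometry is Yomdin's method [20]. Our bound on the speed of a definable moving set is in the spirit of [3]. The counting argument combines the Banach indicatrix with a stopping-time construction of the kind used in [4].

Section 2 collects preliminaries. Section 3 carries out the first step for an arbitrary closed set. Section 4 contains the second step, the main theorems, and examples. Section 5 gives applications.

Throughout, $\|\cdot\|$ is the Euclidean norm, $\nabla F$ is the transposed Jacobian, $\mathcal N_\Lambda$ is the limiting normal cone, and $|J|$ is the length of an interval $J$.

## 2. Preliminaries

### 2.1. Localized problems

Let $U$ be a closed ball with center $x^*$ and radius $r$. A *datum* is a pair $(\tilde f,\tilde F)$ of $C^2$ functions on $U$, and distances between data are measured in the $C^2(U)$ norm. We write $\mathcal O(\tilde f,\tilde F)$ for the set of global minimizers of $\tilde f$ over $\{x\in U\mid \tilde F(x)\in\Lambda\}$. A feasible point $x$ is *stationary*, with *multiplier* $y$, if

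$$\nabla\tilde f(x)+\nabla\tilde F(x)y=0,\qquad y\in\mathcal N_\Lambda(\tilde F(x)).$$

We fix a reference datum $(f_0,F_0)$, put $z^*:=F_0(x^*)$, and assume the following throughout.

*Assumption* 2.1. We have $\mathcal O(f_0,F_0)=\{x^*\}$, and the NNAMCQ holds: if $y\in\mathcal N_\Lambda(z^*)$ and $\nabla F_0(x^*)y=0$, then $y=0$.

The first condition holds at any strict local minimizer when $r$ is small. A *$C^2$ parametrization* is a pair $(f,F)$, of class $C^2$ on the product of $U$ with a neighborhood of a point $p^*$, such that $(f,F)(\cdot,p^*)=(f_0,F_0)$. We then write $\mathcal O(p):=\mathcal O(f(\cdot,p),F(\cdot,p))$.

**Definition 2.1.** *The minimizer $x^*$ is* stably unique *if there is $\varepsilon>0$ such that $\mathcal O(\tilde f,\tilde F)$ has at most one element for every datum within distance $\varepsilon$ of $(f_0,F_0)$.*

The next lemma is standard; compare [10, Lemma 3.1].

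**Lemma 2.1.** (i) *There are $\delta,\kappa>0$ and a closed ball $B\subset U$ centered at $x^*$ such that every datum within distance $\delta$ of $(f_0,F_0)$ satisfies*

$$\operatorname{dist}(x,U\cap\tilde F^{-1}(\Lambda))\le\kappa\operatorname{dist}(\tilde F(x),\Lambda)\qquad\forall x\in B.$$

(ii) *If $(f_k,F_k)\to(f_0,F_0)$ and $x^k\in\mathcal O(f_k,F_k)$, then $x^k\to x^*$. For large $k$ the points $x^k$ are stationary, with uniformly bounded multipliers.*

*Proof.* By the NNAMCQ and the outer semicontinuity of $\mathcal N_\Lambda$, there is $\kappa$ such that

$$2\|y\|\le\kappa\|\nabla\tilde F(x)y\|\qquad\forall y\in\mathcal N_\Lambda(z) \tag{2.1}$$

whenever $(\tilde F,x,z)$ is near $(F_0,x^*,z^*)$.

Let $x'$ minimize $\operatorname{dist}(\tilde F(\cdot),\Lambda)+\|\cdot-x\|/\kappa$ over $U$. Then $\|x'-x\|\le\kappa\operatorname{dist}(\tilde F(x),\Lambda)$, so $x'$ is near $x^*$ if $B$ and $\delta$ are small. Suppose that $x'$ is infeasible, and let $z$ be a nearest point of $\Lambda$ to $\tilde F(x')$. The unit vector $y$ in the direction $\tilde F(x')-z$ belongs to $\mathcal N_\Lambda(z)$. Since $x'$ also minimizes $\|\tilde F(\cdot)-z\|+\|\cdot-x\|/\kappa$, we have $\|\nabla\tilde F(x')y\|\le1/\kappa$. This contradicts (2.1) and proves (i).

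By (i), the problems in (ii) have feasible points tending to $x^*$. Hence every cluster point of $\{x^k\}$ belongs to $\mathcal O(f_0,F_0)$. The rest follows from (2.1) and [19, Theorems 6.12 and 6.14]. ∎

### 2.2. Definable sets

"Definable" refers to a fixed o-minimal expansion of the real field. Semialgebraic sets are always definable, and suitable structures also contain the graphs of the exponential and logarithm. Sets described by first-order formulas in definable objects are definable. We use the following facts from [6].

- **(D1)** A definable set-valued mapping has a definable selection on its domain.
- **(D2)** In a definable family of subsets of $\mathbb R$, the number of connected components is bounded. In a definable family of real functions of one variable, the domain of each member splits into a bounded number of points and open intervals, on each of which the member is $C^1$ and monotone.
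- **(D3)** A definable set is a finite union of $C^2$ submanifolds.

### 2.3. Energy

The *energy* of an absolutely continuous curve $x$ on an interval $I$ is $\int_I\|x'\|^2dt$. We use F. Riesz's criterion: a continuous curve is absolutely continuous with energy at most $C$ if and only if

$$\sum_i\frac{\|x(t_i)-x(t_{i-1})\|^2}{t_i-t_{i-1}}\le C \tag{2.2}$$

for all finite increasing sequences in $I$. By continuity it suffices to take the $t_i$ in a dense subset.

## 3. Fast motion of minimizers for (MPGC$_p$)

In this section $\Lambda$ is any closed set. We assume that $x^*$ is stably unique, with tolerance $\varepsilon$, and fix a $C^2$ parametrization.

By Lemma 2.1, there is an open ball $P_0$ centered at $p^*$, of radius less than $1$, with the following properties. For each $p$ in its closure, the datum $(f,F)(\cdot,p)$ is defined and lies within $\min\{\delta,\varepsilon/2\}$ of $(f_0,F_0)$, and $\mathcal O(p)=\{x(p)\}$ with $x(p)\in\operatorname{int}B$. Let $P$ be the concentric open ball of half the radius, and put

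$$V(p):=f(x(p),p),\qquad \Phi(x,p):=f(x,p)+\rho\operatorname{dist}(F(x,p),\Lambda).$$

Here $\rho$ exceeds $\kappa$ times a Lipschitz constant of $f$ on $U\times P_0$. By Lemma 2.1(i), $x(p)$ is the only minimizer of $\Phi(\cdot,p)$ on $B$, and

$$V(p)=\min_{x\in B}\Phi(x,p)\qquad\forall p\in P_0. \tag{3.1}$$

Thus $x(\cdot)$ is continuous on $P_0$, and $V$ is Lipschitz there, with constant $M$ say.

An *admissible curve* is a $C^2$ mapping $p:\mathbb R\to\mathbb R^{n_2}$ with $\|p'\|,\|p''\|\le1$, together with an open interval $I$ such that $|I|\le1$ and $p(I)\subseteq P$. Every chord of $P$ gives an admissible curve. Along such a curve we write $x(t)$, $V(t)$, $f(x,t)$, and so on. Let $D$ be the set of points of $I$ at which $t\mapsto V(t)$ is differentiable, and let $w:=V'$ on $D$. Then $D$ has full measure in $I$ and $|w|\le M$.

All constants below are independent of the admissible curve. The letter $C$ denotes a constant that may change from line to line.

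**Theorem 3.1.** *Suppose that $x^*$ is stably unique. There are $\sigma>0$ and $K\ge1$ such that, if $t\in D$, $s\in I$, and $\|x(s)-x(t)\|\ge K|s-t|$, then*

$$V(s)\ge V(t)+w(t)(s-t)+\sigma\|x(s)-x(t)\|^2. \tag{3.2}$$

*Proof.* Assume $s\ne t$. We build one nearby problem for which both $x(t)$ and $x(s)$ are feasible, by letting the parameter depend on $x$. Put

$$u_1:=\|x(s)-x(t)\|,\qquad a:=\frac{s-t}{u_1},\qquad \pi(x):=\frac{(x(s)-x(t))^T(x-x(t))}{u_1}.$$

Then $|a|\le1/K$, and $|\pi|\le2r$ on $U$. For $|\mu|\le\mu_0$ consider

$$\min_{x\in U}\ f(x,t+a\pi(x))-\sigma\pi(x)^2-\mu\pi(x)\quad\text{s.t.}\quad F(x,t+a\pi(x))\in\Lambda. \tag{3.3}$$

Choose $\mu_0,\sigma>0$ so small that $4r\sigma<\mu_0/2$ and that $\sigma\pi^2+\mu\pi$ has $C^2(U)$ norm at most $\varepsilon/4$. Next choose $K$ so large that $M/K<\mu_0/2$, that $p(t+au)\in P_0$ for $|u|\le2r$, and that the datum $x\mapsto(f,F)(x,t+a\pi(x))$ is within $\varepsilon/4$ of $(f,F)(\cdot,t)$. By the chain rule and the uniform continuity of the second derivatives, one $K$ works for all curves and all $s,t$.

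The feasible set of (3.3) is compact, does not depend on $\mu$, and contains $x(t)$ and $x(s)$. By stable uniqueness, (3.3) has exactly one solution $x_\mu$. Consequently $x_\mu$ is continuous in $\mu$.

Let $\varphi(u)$ be the least value of $f(x,t+au)-\sigma u^2$ over the feasible points of (3.3) with $\pi(x)=u$, and let $\varphi(u)=+\infty$ if there is no such point. Then $\pi(x_\mu)$ minimizes $\varphi(u)-\mu u$. Moreover,

$$\varphi(u)\ge\psi(u):=V(t+au)-\sigma u^2\qquad(|u|\le2r),$$

with equality at $u=0$ and $u=u_1$.

The Lipschitz constant of $\psi$ is less than $\mu_0$. Hence, for $u<u_1$,

$$\varphi(u)-\mu_0u\ge\psi(u)-\mu_0u>\varphi(u_1)-\mu_0u_1,$$

so that $\pi(x_{\mu_0})\ge u_1$. In the same way $\pi(x_{-\mu_0})\le0$. By the intermediate value theorem, every point of $[0,u_1]$ minimizes $\varphi(u)-\mu u$ for some $\mu$. Thus $\varphi$ is finite and convex on $[0,u_1]$, and

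$$\frac{\varphi(u_1)-\varphi(0)}{u_1}\ge\lim_{u\downarrow0}\frac{\psi(u)-\psi(0)}{u}=a\,w(t).$$

Multiplying by $u_1$ gives (3.2). ∎

Adding (3.2) to the inequality with $s$ and $t$ interchanged gives the following.

**Corollary 3.1.** *For $t<s$ in $D$,*

$$w(s)\le w(t)\ \Longrightarrow\ \|x(s)-x(t)\|\le K(s-t), \tag{3.4}$$

$$\frac{\|x(s)-x(t)\|^2}{s-t}\le K^2(s-t)+\frac{|w(s)-w(t)|}{2\sigma}. \tag{3.5}$$

## 4. Finite energy and calmness of the solution mapping

In sections 4.1 and 4.2 we keep the assumptions and notation of section 3.

### 4.1. Finite unions of convex sets

**Proposition 4.1.** *Let $\Lambda=\Lambda_1\cup\dots\cup\Lambda_m$ with each $\Lambda_j$ closed and convex. Then the energy of $x(\cdot)$ is uniformly bounded along admissible curves.*

*Proof.* Let $D_j:=\{t\in D\mid F(x(t),t)\in\Lambda_j\}$. Take $t,s\in D_j$, and put $d^2:=\|x(s)-x(t)\|^2+(s-t)^2$. For $\theta\in(0,1)$, the value of $(f,F)$ at $(1-\theta)(x(t),t)+\theta(x(s),s)$ is within $C\theta d^2$ of the corresponding convex combination of its values at the endpoints. By (3.1) and the convexity of $\Lambda_j$,

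$$V(t+\theta(s-t))\le(1-\theta)V(t)+\theta V(s)+C\theta d^2 .$$

Letting $\theta\downarrow0$ gives $V(s)\ge V(t)+w(t)(s-t)-Cd^2$. We use this when $\|x(s)-x(t)\|<K|s-t|$, and (3.2) otherwise. In both cases,

$$V(s)\ge V(t)+w(t)(s-t)+\sigma\|x(s)-x(t)\|^2-C(s-t)^2\qquad\forall s,t\in D_j. \tag{4.1}$$

Therefore, for $t<s$ in $D_j$,

$$2\sigma\frac{\|x(s)-x(t)\|^2}{s-t}\le w(s)-w(t)+C(s-t).$$

The right side telescopes, so (2.2) holds for increasing sequences in $D_j$.

For each nonempty $D_j$, interpolate $x$ piecewise affinely on increasing finite subsets with dense union in $D_j$, extending by constants. These interpolants have bounded energy. A subsequence converges uniformly to a curve $\xi_j$ of energy at most $C$, which agrees with $x$ on the closure of $D_j$. These closures cover $I$.

For a unit vector $e$, the interval $e^Tx([t,s])$ is thus covered by the sets $e^T\xi_j([t,s])$. It follows that

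$$\|x(s)-x(t)\|\le\int_t^s\sum_j\|\xi_j'\|\,d\tau ,$$

which proves the assertion. ∎

### 4.2. Definable sets

Now let $\Lambda$ be definable. In view of (3.5), it suffices to prove the following.

**Theorem 4.1.** *If $\Lambda$ is closed and definable and $x^*$ is stably unique, then the total variation of $w$ on $D$ is uniformly bounded along admissible curves.*

The function $w$ need not be definable, because the data are only $C^2$. Our first lemma shows that, seen from any base point, it is close to a definable function at the times when the minimizer has moved at bounded average speed.

**Lemma 4.1.** *There are $C_0>0$ and $N\in\mathbb N$ with the following property. For each $t_0\in I$ there are a set $Y\subset I\setminus\{t_0\}$, closed in $I$, and a continuous function $\omega$ on $\Omega:=I\setminus(Y\cup\{t_0\})$ such that, with $T:=|s-t_0|$:*

(i) *$Y$ is a union of at most $N$ intervals or points, on each of which $\sup T<2\inf T$;*

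(ii) *for every affine function $\ell$ and every $\gamma>0$, the set $\{s\in\Omega\mid|\omega(s)-\ell(s)|\le\gamma T\}$ has at most $N$ components;*

(iii) *if $s\in\Omega\cap D$ and $\|x(s)-x(t_0)\|\le3KT$, then $|w(s)-\omega(s)|\le C_0T$.*

*Proof.* Write $\Phi=\Theta\circ(f,F)$, where $\Theta(\alpha,z):=\alpha+\rho\operatorname{dist}(z,\Lambda)$ is Lipschitz and definable. Put $x_0:=x(t_0)$. Let $A(x,s)$ be the affine Taylor polynomial of $(f,F)$ at $(x_0,t_0)$, and let $e:=(f,F)-A$. Define

$$Z(s):=\{x\in B\mid\|x-x_0\|\le3KT\},\qquad v(s):=\min_{x\in Z(s)}\Theta(A(x,s)).$$

For $s\in I$ and $x\in Z(s)$,

$$\|e(x,s)\|\le CT^2,\qquad\|\nabla e(x,s)\|\le CT. \tag{4.2}$$

In particular, $|V(s)-v(s)|\le CT^2$ whenever $x(s)\in Z(s)$.

For $s\ne t_0$, let $E(s)$ be the set of vectors of norm at most $R$ that have the form

$$\Big(\frac{x-x_0}{T},\ \frac{\eta}{T^2},\ \frac{\Theta(A(x,s)+\eta)-v(s)}{T^2}\Big),\qquad x\in Z(s),\ \eta\in\mathbb R^{l+1}. \tag{4.3}$$

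We fix $R$ so large that $(x,\eta)=(x(s),e(x(s),s))$ gives a point of $E(s)$ whenever $x(s)\in Z(s)$. The last coordinate of this point is $(V(s)-v(s))/T^2$.

Given $H>0$, call $s\in I\setminus\{t_0\}$ *fast* if some $u\in E(s)$ satisfies

$$\limsup_{s'\to s}\frac{\operatorname{dist}(u,E(s'))}{|s'-s|}>\frac HT .$$

The functions $v$, the mappings $E$, and the sets of fast times form definable families. Their parameters are $t_0$, $x_0$, $H$, the endpoints of $I$, and the coefficients of $A$.

By (D1), choose such a point $u(s)$ at each fast time, definably in $s$ and the parameters. Since $\|u\|\le R$, (D2) gives $\int\|u'\|\,ds\le C'$, with $C'>0$ independent of all the parameters, including $H$. At all but finitely many fast times, $u$ is defined nearby and differentiable, and then $\|u'(s)\|>H/T$. Taking $H:=2C'$, we find that the integral of $1/T$ over the fast times is at most $1/2<\log2$.

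Let $Y$ be the closure in $I$ of the set of fast times, together with the points $s\ne t_0$ near which $v$ is not $C^1$. Put $\omega:=v'$. Then (i) and (ii) follow from the integral bound and (D2).

Now let $s$ be as in (iii), and let $u\in E(s)$ be the point given by $(x(s),e(x(s),s))$. Let $s'$ be close to $s$, and put $\tau:=|s'-s|$. Since $s$ is not fast, $E(s')$ contains a point within $2H\tau/T$ of $u$. Suppose that it is given by $(x',\eta')$. Comparing the three coordinates in (4.3), we obtain

$$\|x'-x(s)\|\le C\tau,\qquad\|\eta'-e(x(s),s)\|\le CT\tau,$$
$$\Theta(A(x',s')+\eta')-v(s')\le V(s)-v(s)+CT\tau .$$

The first two estimates and (4.2) give $\|e(x',s')-\eta'\|\le CT\tau$. Since $V(s')\le\Phi(x',s')$, it follows that

$$(V-v)(s')\le(V-v)(s)+CT|s'-s| .$$

Letting $s'\to s$ from both sides proves (iii). ∎

We shall measure the decrease of $w$ by counting its crossings with descending lines. Along such lines (3.4) keeps the minimizer slow, so Lemma 4.1 applies. A line can be crossed very often only if $w$ runs close to it, and for this reason we keep two slopes available.

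Put $C_1:=32C_0$ and $L:=20C_1$. A *line of type* $\lambda\in\{L,2L\}$ is an affine function with slope $-\lambda$. *Dyadic intervals* are the closed intervals obtained from $\bar I$ by repeated bisection, and $3J$ is the interval concentric with $J$ and three times as long.

A dyadic interval $J$ is *flat of type* $\lambda$ if $3J\subset I$ and some line $\ell$ of type $\lambda$ satisfies

$$|w-\ell|\le C_1|J|\quad\text{on }3J\cap D. \tag{4.4}$$

No interval has both types, since $3L>4C_1$. A flat interval is *principal* if the smallest flat interval strictly containing it has the other type or does not exist.

**Lemma 4.2.** *The sum of the lengths of all principal intervals is at most $(6N+1)|I|$.*

*Proof.* Let $t_0\in D$ not be an endpoint of a dyadic interval. The principal intervals containing $t_0$ form a chain $J_1\supsetneq J_2\supsetneq\cdots$ whose types $\lambda_i$ alternate. It suffices to show that this chain has at most $6N+1$ members, and then to integrate in $t_0$.

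Apply Lemma 4.1 at $t_0$. Each interval of $Y$ meets at most two of the disjoint intervals $R_i:=(t_0+|J_i|/2,\ t_0+|J_i|)$. Call $i$ *good* if $R_i\cap Y=\emptyset$. At most $2N$ indices are not good.

For good $i$ choose $s_i\in R_i\cap D$. By (4.4),

$$|w(s_i)-w(t_0)+\lambda_i(s_i-t_0)|\le4C_1(s_i-t_0).$$

In particular $w(s_i)<w(t_0)$. By (3.4) and Lemma 4.1(iii), $s_i\in A_{\lambda_i}$, where

$$A_\lambda:=\{s\in\Omega\mid|\omega(s)-w(t_0)+\lambda(s-t_0)|\le5C_1|s-t_0|\}.$$

The sets $A_L$ and $A_{2L}$ are disjoint and have at most $2N$ components in total. If $i$ and $i+1$ are both good, then the component containing $s_i$ does not contain $s_{i+1}$, and hence contains no later $s_j$. So at most $2N$ consecutive pairs consist of two good indices. At most $4N$ consecutive pairs contain an index that is not good. ∎

**Lemma 4.3.** *There is an integer $\nu$, depending only on $N$, with the following property. Let $\ell$ be a line of either type. Suppose that a dyadic interval $Q$ contains $\nu$ nondegenerate intervals $[a_j,b_j]$ with disjoint interiors and endpoints in $D$ such that*

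$$w(a_j)\ge\ell(a_j),\qquad w(b_j)\le\ell(b_j).$$

*Then some dyadic interval $J\subsetneq Q$ satisfies $3J\subset I$ and* (4.4) *for this $\ell$. Moreover, $J$ and one of the $[a_j,b_j]$ lie in a common interval of length at most $16|J|$.*

*Proof.* Call $\tau\in I$ a *crossing time* if it lies in the closures of both $\{s\in D\mid w(s)\ge\ell(s)\}$ and $\{s\in D\mid w(s)\le\ell(s)\}$. By connectedness, each $[a_j,b_j]$ contains one.

Since $\ell$ is decreasing, (3.4) and the continuity of $x$ give

$$\|x(s)-x(\tau)\|\le K|s-\tau| \tag{4.5}$$

for a crossing time $\tau$ in each of the following cases:

- $s$ is a crossing time;
- $s\in D$, $s>\tau$, and $w(s)\le\ell(s)$;
- $s\in D$, $s<\tau$, and $w(s)\ge\ell(s)$.

Choose a crossing time in every second interval, so that a whole interval $[a_j,b_j]$ lies between any two chosen times. Color each triple $\alpha<\beta<\gamma$ of chosen times according to whether $\beta-\alpha\le\gamma-\beta$. If $\nu$ is large enough, Ramsey's theorem gives $2N+2$ times all of whose triples have the same color. List them in increasing order if the inequality holds, and in decreasing order otherwise. We obtain $\tau_0,\dots,\tau_{2N+1}$ such that $T_i:=|\tau_i-\tau_0|$ satisfies $T_{i+1}\ge2T_i$.

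Apply Lemma 4.1 at $\tau_0$. At most $N$ of the times $\tau_1,\dots,\tau_{2N+1}$ lie in $Y$. Near each of the others, (4.5) shows that Lemma 4.1(iii) applies. Taking limits through points with $w\ge\ell$ and through points with $w\le\ell$, we see that these times belong to

$$A:=\{s\in\Omega\mid|\omega(s)-\ell(s)|\le C_0|s-\tau_0|\}.$$

Two of them, say $\tau_i$ and $\tau_k$ with $1\le i<k$, lie in the same component of $A$. Hence $A$ contains the open interval $S$ between $(\tau_0+\tau_k)/2$ and $\tau_k$.

Each $s\in S\cap D$ lies between the crossing times $\tau_0$ and $\tau_k$, so (4.5) holds for at least one of them. Since $\|x(\tau_k)-x(\tau_0)\|\le KT_k$ and $T_k\le2|s-\tau_0|$, in either case $\|x(s)-x(\tau_0)\|\le3K|s-\tau_0|$. By Lemma 4.1(iii),

$$|w-\ell|\le2C_0T_k\quad\text{on }S\cap D.$$

As $|S|=T_k/2$, there is a dyadic interval $J$ with $T_k/16\le|J|<T_k/8$ and $3J\subset S$. It satisfies (4.4) and $J\subsetneq Q$. Both $J$ and one of the $[a_j,b_j]$ lie between $\tau_0$ and $\tau_k$. ∎

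*Proof of Theorem* 4.1. Fix $t_0<\dots<t_m$ in $D$, and consider the union of vertical segments

$$\Gamma:=\{(t_i,h)\mid1\le i\le m,\ \ w(t_i)<h<w(t_{i-1})-2L(t_i-t_{i-1})\}.$$

Write $|\Gamma|$ for its total length. The decreases of $w$ along the sequence sum to at most $|\Gamma|+2L$. Since $|w|\le M$, it suffices to bound $|\Gamma|$. Note that a line $\ell$ of either type through $(t_i,h)\in\Gamma$ satisfies $w(t_{i-1})>\ell(t_{i-1})$ and $w(t_i)<\ell(t_i)$.

Say that $(t_i,h)\in\Gamma$ is *attached* to a flat interval $J$ if

$$t_i-t_{i-1}\le16|J|,\qquad\operatorname{dist}(t_i,J)\le16|J|,\qquad|h-w|\le40L|J|\ \text{ on }J\cap D.$$

The first two conditions leave finitely many candidates $J$. A point attached to $J$ is attached to every flat $J'\supsetneq J$, because $|J|\le|J'|/2$ and $w$ oscillates by at most $3L|J'|$ on $J'\cap D$.

Assign each point of $\Gamma$ to the leftmost of the shortest principal intervals to which it is attached. If it is attached to no principal interval, assign it to $\bar I$. For an assigned interval $J^*$ and a dyadic interval $Q$ with $|Q|=|J^*|$, let $\Gamma(J^*,Q)$ be the set of points assigned to $J^*$ with $t_i\in Q$. For each $J^*$, at most $35$ of these sets are nonempty.

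Fix $J^*$ and $Q$. Choose a type $\lambda$ different from the type of the smallest flat interval containing $Q$, which may be $Q$ itself. If there is no such interval, choose either type. We claim that each line of type $\lambda$ contains at most $\nu$ points of $\Gamma(J^*,Q)$.

Suppose that some such line contains $\nu+1$ points. After we discard the leftmost, the $\nu$ corresponding intervals $[t_{i-1},t_i]$ lie in $Q$. Lemma 4.3 gives a flat interval $J\subsetneq Q$ of type $\lambda$. One of our points is attached to $J$, since $32L+C_1\le40L$. Let $J'$ be the largest flat interval of type $\lambda$ with $J\subseteq J'\subsetneq Q$. By the choice of $\lambda$, it is principal. Our point is attached to $J'$ and $|J'|<|J^*|$, which contradicts its assignment. This proves the claim.

The mapping $(t_i,h)\mapsto h+\lambda t_i$ preserves length on each vertical segment, and by the claim it is at most $\nu$-to-one on $\Gamma(J^*,Q)$. Its image lies in an interval of length $82L|J^*|$ if $J^*$ is principal, and of length $2M+2L$ if $J^*=\bar I$. Summing and using Lemma 4.2, we get

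$$|\Gamma|\le\nu(2M+2L)+35\cdot82\,\nu L(6N+1).\qquad∎$$

### 4.3. The main results

**Theorem 4.2.** *Let Assumption* 2.1 *hold, and let $\Lambda$ be either closed and definable or a finite union of closed convex sets. The following are equivalent.*

(a) *The minimizer $x^*$ is stably unique.*

(b) *For every $C^2$ parametrization with one real parameter, $\mathcal O$ has a selection that is continuous on a neighborhood of $p^*$.*

(c) *For every $C^2$ parametrization there are an open ball $P$ centered at $p^*$ and a constant $C$ such that $\mathcal O(p)=\{x(p)\}$ on $P$, the mapping $x(\cdot)$ is continuous and belongs to $W^{1,2}(P)$, and*

$$\int_I\Big\|\frac{d}{dt}x(p(t))\Big\|^2dt\le C \tag{4.6}$$

*along every admissible curve, the composition being absolutely continuous.*

*Proof.* Assume (a). Estimate (4.6) follows from Proposition 4.1, or from Theorem 4.1, (3.5), and (2.2). Applying it to the chords of $P$ parallel to the axes and using Fubini's theorem gives $x\in W^{1,2}(P)$. Thus (a) implies (c). Clearly (c) implies (b).

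Suppose that (a) fails. Then there are data $(f_0+\phi_j,F_0+\Psi_j)$, within distance $\epsilon_j:=\exp(-j^2)$ of $(f_0,F_0)$, with two minimizers $x^j\ne\hat x^j$. Put $d^j:=\hat x^j-x^j$. Let $\chi$ be a $C^\infty$ function that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. The functions

$$\chi_j(t):=\chi\big(2^{j+3}(t-2^{-j})\big) \tag{4.7}$$

have disjoint supports. The series

$$f(x,t):=f_0(x)+\sum_j\chi_j(t)\big(\phi_j(x)+\epsilon_j(t-2^{-j})(d^j)^Tx\big),$$
$$F(x,t):=F_0(x)+\sum_j\chi_j(t)\Psi_j(x)$$

converge in $C^2$ and define a parametrization with $p^*=0$.

For $t$ slightly larger than $2^{-j}$, comparison with $x^j$ shows that every $x\in\mathcal O(t)$ satisfies $(d^j)^Tx\le(d^j)^Tx^j$. For $t$ slightly smaller, comparison with $\hat x^j$ gives $(d^j)^Tx\ge(d^j)^Tx^j+\|d^j\|^2$. Hence no selection is continuous at $2^{-j}$, and (b) fails. ∎

Since $P$ is convex, (c) yields (1.2), with the integral taken over $P\cap(P-h)$.

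When $n_2\ge2$, a continuous $W^{1,2}$ function need not be calm almost everywhere. The solution mapping nevertheless is.

**Theorem 4.3.** *Under the assumptions of Theorem* 4.2, *let $x^*$ be stably unique, fix a $C^2$ parametrization, and let $P$ be as in section* 3.

(i) *Along every admissible curve, the calmness modulus is square integrable, with a uniform bound:*

$$\int_I\ \sup_{s\in I\setminus\{t\}}\frac{\|x(s)-x(t)\|^2}{|s-t|^2}\,dt\le C .$$

(ii) *At almost every $p\in P$, the mapping $x(\cdot)$ is calm and Fréchet differentiable.*

*Proof.* The modulus in (i) is bounded by the uncentered Hardy–Littlewood maximal function of $\|x'\|$. So (i) follows from (4.6) and the maximal inequality in $L^2$.

For (ii), we claim that at almost every $p$ the function $V$ is differentiable and

$$V(p+h)\le V(p)+\nabla V(p)^Th+O(\|h\|^2). \tag{4.8}$$

At such a point, Theorem 3.1 applied to chords gives $\|x(p+h)-x(p)\|=O(\|h\|)$, which is calmness. By Stepanov's theorem, a mapping is differentiable at almost every point at which it is calm. It remains to prove (4.8).

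Suppose first that $\Lambda=\bigcup_j\Lambda_j$ with convex pieces. Let $P_j$ be the set of $p\in P$ at which $V$ is differentiable and $F(x(p),p)\in\Lambda_j$. For nonempty $P_j$, put

$$V_j(q):=\sup_{p\in P_j}\{V(p)+\nabla V(p)^T(q-p)-C\|q-p\|^2\},$$

with $C$ as in (4.1). Then $V_j+C\|\cdot\|^2$ is finite and convex. By (4.1), $V_j=V$ on the closure of $P_j$, and these closures cover $P$.

By the theorems of Rademacher and Alexandrov [7], at almost every $p$ the function $V$ is differentiable and every $V_j$ has a second-order expansion. Also, $\nabla V_j=\nabla V$ almost everywhere on $\{V_j=V\}$. Near such a point $p$, each value of $V$ is a value of some $V_j$ with $V_j(p)=V(p)$. This gives (4.8).

Now let $\Lambda$ be definable. Sobolev functions are approximately differentiable almost everywhere [7]. Hence, by (D3), almost every $p$ has the following three properties:

- $V$ is differentiable at $p$;
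- $x(\cdot)$ has an approximate derivative $X$ at $p$;
- for some $C^2$ submanifold $\Sigma\subseteq\Lambda$, the point $p$ belongs to $\{q\mid F(x(q),q)\in\Sigma\}$ and is a density point of this set.

It follows that the derivative at $h=0$ of the $C^2$ mapping $h\mapsto F(x(p)+Xh,p+h)$ takes its values in the tangent space of $\Sigma$. The distance from this mapping to $\Lambda$ is therefore $O(\|h\|^2)$. By (3.1),

$$V(p+h)\le f(x(p)+Xh,p+h)+O(\|h\|^2).$$

The first term on the right is $C^2$ in $h$ and equals $V(p)$ at $h=0$. Since $V$ is differentiable at $p$, (4.8) follows. ∎

The first example shows that the exponent $2$ is the largest possible.

*Example* 4.1. In (1.1), with $\chi_j$ as in (4.7), take the $C^\infty$ curve

$$p_1(t):=\sum_{j\ge2}e^{-j^3}\chi_j(t),\qquad p_2(t):=\sum_{j\ge2}e^{-j^2}(t-2^{-j})\chi_j(t).$$

Assumption 2.1 holds at the origin, which is stably unique by Proposition 5.1(b) below. On the interval $|t-2^{-j}|\le e^{j^2-2j^3}$ we have $x_1'(t)=e^{j^3-j^2}$. The integral of $|x_1'|^q$ over this interval is $2e^{(q-2)j^3-(q-1)j^2}$. Hence, for every $q>2$, the solution is not of class $W^{1,q}$ near $t=0$.

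The second example shows that uniqueness along the given parametrization is not enough, even with uniform growth.

*Example* 4.2. Consider

$$\min\ x_2\quad\text{s.t.}\quad x_2\ge x_1^2-t,\quad x_2\ge t-x_1^2,\quad x_1\ge0 .$$

Assumption 2.1 holds at the origin for $t=0$. For small $t$ the only minimizer is $x(t)=(\sqrt{\max\{t,0\}},\max\{-t,0\})$, and every feasible $x$ in the unit ball satisfies $x_2-V(t)\ge\frac12\|x-x(t)\|^2$. However, $x(\cdot)$ has infinite energy near $0$.

The last example shows that some assumption on $\Lambda$ is needed. Its constraint set is a countable union of convex polyhedra.

*Example* 4.3. For $i\ge4$ let $a_i:=1/(i\log^2i)$ and $t_i:=a_i+2\sum_{j>i}a_j$. On the strip $|z_2-t_i|\le a_i$ define

$$\psi(z_1,z_2):=\max\big\{\,|z_1|+10|z_2-t_i|-10a_i,\ \ |z_2-t_i-a_iz_1|-9a_i\,\big\},$$

and put $\psi:=|z_1|$ outside the strips. Then $\psi$ is Lipschitz, is convex on each strip, and equals $|z_1|$ on the boundaries of the strips. Call the set where the second term attains the maximum the $i$th *floor*. On it,

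$$|z_1|\le2a_i,\qquad|z_2-t_i|\le a_i/9. \tag{4.9}$$

Let $\Lambda$ be the epigraph of $\psi$, let $f(x,t):=\frac12x_1^2+x_2$ and $F(x,t):=(x_1,t,x_2)$, and let $U$ be the unit ball. Assumption 2.1 holds at the origin for $t=0$, because nonzero normals to $\Lambda$ have a nonzero last component.

We check stable uniqueness. Suppose that $(f_k,F_k)\to(f_0,F_0)$ and that each of these data has two minimizers. Let $z^k$ and $\hat z^k$ be their images under $F_k$, labeled so that $|z_1^k|\ge|\hat z_1^k|$. The minimizers tend to $0$ and have equal objective values, so the directions joining them accumulate only at $\pm(1,0)$. Thus, for large $k$,

$$\hat z_1^k\ne z_1^k,\qquad|\hat z_2^k-z_2^k|=o(|\hat z_1^k-z_1^k|). \tag{4.10}$$

In particular $z^k_1\ne0$.

By Lemma 2.1, there are multipliers $y^k\in\mathcal N_\Lambda(z^k)$, and they satisfy $y^k_1\to0$ and $y^k_3\to-1$. At points of the graph of $\psi$ that have $z_1\ne0$ and lie over no floor, all normals satisfy $|y_1|=|y_3|$. Hence $z^k$ lies over a floor. By (4.9) and (4.10), $\hat z^k$ lies over the same strip, and convexity gives $(y^k)^T(\hat z^k-z^k)\le0$. The Lagrangian $f_k+(y^k)^TF_k$ is therefore no larger at the second minimizer than at the first, where its gradient vanishes. This is impossible for large $k$, since its Hessian tends uniformly to $\operatorname{diag}(1,0)$.

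For $|t-t_i|\le a_i^2/4$, the function $\frac12x_1^2+|t-t_i-a_ix_1|$ is minimized at $x_1=(t-t_i)/a_i$, and $(x_1,t)$ lies on the $i$th floor. So this value is $x_1(t)$, and the interval contributes $a_i^{2-q}/2$ to $\int|x_1'|^qdt$. The sum diverges for every $q>1$. Hence, for every $q>1$, the solution is not of class $W^{1,q}$ near $t=0$.

## 5. Applications to conic programs and MPECs

We first give two sufficient conditions for stable uniqueness. Condition (a) is the uniqueness part of Kojima's strong stability [13]. The ball on which the perturbations in (a) are measured is immaterial, since they may be multiplied by a fixed cutoff function. Inequality (5.1) is a two-point version of assumption (A1) in [10].

**Proposition 5.1.** *Let $\Lambda$ be closed and let Assumption* 2.1 *hold. Then $x^*$ is stably unique under either of the following conditions.*

(a) *There is a neighborhood of $x^*$ in which every datum sufficiently close to $(f_0,F_0)$ has at most one stationary point.*

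(b) *For every multiplier $y^*$ at $x^*$, the Hessian of $f_0+(y^*)^TF_0$ at $x^*$ is positive definite on $\{d\mid\nabla f_0(x^*)^Td=0\}$, and*

$$y^T(\hat z-z)\le0 \tag{5.1}$$

*for all $z,\hat z\in\Lambda$ near $z^*$ and all $y\in\mathcal N_\Lambda(z)$ near $y^*$.*

*Proof.* Suppose that data $(f_k,F_k)\to(f_0,F_0)$ have minimizers $x^k\ne\hat x^k$. By Lemma 2.1, both points are stationary and tend to $x^*$. This contradicts (a).

Assume (b). Along a subsequence, multipliers $y^k$ at $x^k$ converge to a multiplier $y^*$, and the directions of $\hat x^k-x^k$ converge to a unit vector $d$. From $f_k(x^k)=f_k(\hat x^k)$ we get $\nabla f_0(x^*)^Td=0$. By (5.1), the function $f_k+(y^k)^TF_k$ is no larger at $\hat x^k$ than at $x^k$, where its gradient vanishes. A second-order expansion shows that the limiting Hessian is nonpositive on $d$, a contradiction. ∎

Inequality (5.1) is automatic for convex sets, where the NNAMCQ is Robinson's constraint qualification. We obtain the following.

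**Corollary 5.1.** *Let Assumption* 2.1 *hold. Theorem* 4.2(c) *and the conclusions of Theorem* 4.3 *hold in each of these cases:*

(i) *$\Lambda$ is any closed convex set and the Hessian condition in Proposition* 5.1(b) *holds for every multiplier;*

(ii) *$\Lambda$ is closed and definable, or a finite union of closed convex sets, and $x^*$ is a strongly stable stationary point.*

Case (ii) covers rank constraints and complementarity constraints over the semidefinite and second-order cones, since these sets are semialgebraic.

Finally, consider

$$(\mathrm{MPEC}_p)\qquad\min_x\ f(x,p)\quad\text{s.t.}\quad g(x,p)\le0,\ \ h(x,p)=0,\ \ 0\le G(x,p)\perp H(x,p)\ge0 .$$

As in [10], take $F=(g,h,-G,-H)$. Then $\Lambda$ is a finite union of convex polyhedra, stationarity is M-stationarity, and the NNAMCQ is the MPEC-NNAMCQ [10, Proposition 5.1]. Write $u$ and $v$ for the multipliers of $-G$ and $-H$, and $\mathcal J^*$ for the set of indices with $G_i(x^*,p^*)=H_i(x^*,p^*)=0$.

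**Theorem 5.1.** *Let the data of* (MPEC$_p$) *be of class $C^2$. Let $x^*$ be the only minimizer of* (MPEC$_{p^*}$) *over $U$, and let the MPEC-NNAMCQ hold there. Assume one of the following:*

(i) *$x^*$ is strongly stable as an M-stationary point or as a C-stationary point;*

(ii) *every M-multiplier satisfies $u_i,v_i\ge0$ and $u_i+v_i>0$ for all $i\in\mathcal J^*$, and makes the Hessian of the MPEC-Lagrangian positive definite on $\nabla_xf(x^*,p^*)^\perp$.*

*Then, near $p^*$, the minimizer over $U$ is unique, continuous, and of class $W^{1,2}$. It satisfies* (1.2) *and* (4.6), *and it is calm and differentiable at almost every parameter.*

*Proof.* M-stationary points are C-stationary, so (i) implies condition (a) of Proposition 5.1.

Under (ii) we verify (5.1) factor by factor. Only the factors with $i\in\mathcal J^*$ fail to be locally convex. For these, a nearby normal $(u_i,v_i)$ still has a positive component. By the M-stationarity sign conditions, its other component is then nonnegative. Hence its inner product with every point of the factor is nonpositive, while its inner product with its own base point is zero.

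In both cases $x^*$ is stably unique, and Theorems 4.2 and 4.3 apply. ∎

## 6. Concluding remarks

For definable or disjunctive constraints satisfying the NNAMCQ, a minimizer that moves continuously under all $C^2$ perturbations moves with finite energy. Examples 4.1–4.3 show that the exponent cannot be improved, that a single parametrization does not suffice, and that $\Lambda$ cannot be an arbitrary closed set.

The results concern minimizers. They do not estimate the multipliers, and they do not assert calmness at the reference parameter itself, so they complement the pointwise calmness theorem of [10]. Minimality gives the sign in (3.2), on which section 4.2 depends. We do not know whether (4.6) holds for all strongly stable saddle points when $\Lambda$ is definable.
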